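\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{physics}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bQ}{\widehat{\mathcal{Q}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
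\newcommand{\opnorm}[1]{\lVert #1 \rVert_{\mathrm{op}}}
\newcommand{\hsnorm}[1]{\lVert #1 \rVert_{\mathrm{HS}}}
\renewcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\Large\textbf{Optimal transport via quantum states over time\\ is necessarily quadratic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\vspace*{-1.2cm}

\begin{abstract}
A cost operator $K$ charges $\Tr[KQ]$ for sending a state through a channel, where $Q$ is the associated state over time. Hoogsteder-Riera, Calsamiglia and Winter asked for which $K$ the optimal cost behaves like a distance. We classify the $K$ for which it is nonnegative and vanishes between equal states. They correspond linearly to the self-adjoint generators of semigroups of unital Schwarz maps, and the cost of a channel is the dissipation of its Kraus operators. Every such $K$ is a real combination of squares $(X\otimes\one-\one\otimes X)^2$, and a classical cost qualifies exactly when it is a squared Euclidean distance. The cost stays nonnegative on two copies of the system exactly when it is a sum of such squares, and the square root of the optimal cost then satisfies the triangle inequality. For nonzero $K$, no larger power ever does, and the optimal cost is never symmetric. Among couplings built from a homogeneous mean of the input eigenvalues, only the Jordan product admits a nonzero nonnegative cost that charges nothing for the identity channel. Finally, recognizing these costs is NP-hard, and so is recognizing Schwarz maps.
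\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{States over time and the choice of cost}\label{sec:motivation}

Classical optimal transport on a finite set places almost no restriction on the cost function. If $c(x,y)\ge0$ and $c(x,x)=0$, the optimal cost is nonnegative and vanishes between equal distributions. If $c$ is the $p$-th power of a metric, with $p\ge1$, the $p$-th root of the optimal cost is a metric \cite{Vil09}. We determine what becomes of these facts when distributions are replaced by quantum states and transport plans by channels.

The \emph{state over time} (stote) of a state $\rho$ and a channel $\cE$ with Jamio{\l}kowski operator $J_\cE$ is the Jordan product $Q_{\rho,\cE}=\frac12\{\rho\otimes\one,J_\cE\}$ \cite{FP22,LN24}. Hoogsteder-Riera, Calsamiglia and Winter \cite{HCW26} use stotes as couplings. For a Hermitian operator $K$ they define
\begin{equation}\label{eq:cost}
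\kappa(\rho,\cE)=\Tr[KQ_{\rho,\cE}]=\re\Tr[KJ_\cE(\rho\otimes\one)],
\qquad
\cK(\rho,\sigma)=\min_{\cE(\rho)=\sigma}\kappa(\rho,\cE).
\end{equation}
For non-Hermitian $K$ we take the second expression for $\kappa$ as the definition. This is the real-part objective for Kirkwood--Dirac couplings considered by Jia \cite{Jia26}. We call $K$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\cK(\rho,\sigma)\ge0\quad\text{and}\quad\cK(\rho,\rho)=0\qquad\text{for all states }\rho,\sigma.
\end{equation}

The question raised in \cite[\S4]{HCW26} is which $K$ satisfy \eqref{eq:admissible}, and which also give symmetry and the triangle inequality. The difficulty is that stotes are not positive operators. Nonnegativity means that $K$ lies in the dual of the cone $\bQ$ generated by stotes, and no description of that dual was found there. Hoogsteder-Riera then proved that membership in $\bQ$ and in $\bQ^*$ is NP-hard \cite{Hoo26a}, and constructed convergent semidefinite hierarchies \cite{Hoo26b}. These results concern the whole cone. They do not identify the costs that also vanish between equal states.

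Our starting point is the one admissible cost used in \cite{Hoo26a}, namely $K_0=d\one-S$ with $S$ the swap. Lemmas~3.1 and~3.3 of that paper express its value through Kraus operators and show that its channels of zero cost are rigid. We prove general versions of both statements, and together they give the classification.

For couplings by positive bipartite states the corresponding questions have been settled. Cole, Eckstein, Friedland and {\.Z}yczkowski \cite{CEFZ23} characterize the costs giving a semidistance. Gao, Ji and Yu \cite{GJY26} show that neither the optimal cost nor its square root is a metric when $d\ge3$. They also show that \eqref{eq:admissible} forces $K=0$ for the channel-induced couplings of De Palma and Trevisan \cite{DT21}. These arguments rely on positivity of the couplings and do not apply to stotes.

One family of admissible costs is known under other names. The value of $(X\otimes\one-\one\otimes X)^2$ on a stote is Ozawa's mean-square disturbance of the observable $X$ \cite{Oza03}. Sums of such terms are the costs of Duvenhage, who proved the triangle inequality for the square root of their optimal value \cite{Duv22}, \cite[Thm.~3.10]{Duv23}. Those works postulate the quadratic form of the cost. Here it is derived.

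\subsection{Main results and proof outline}\label{sec:summary}

A unital map $\Phi$ is a \emph{Schwarz map} if $\Phi(X^\dagger X)\succeq\Phi(X)^\dagger\Phi(X)$ for all $X$. A \emph{Schwarz generator} is the generator $\cL$ of a semigroup of such maps. Its dissipation function, or carr\'e du champ, is
\begin{equation}\label{eq:gamma}
\Gamma_\cL(X)=\cL(X^\dagger X)-\cL(X)^\dagger X-X^\dagger\cL(X).
\end{equation}
Our results hold in every dimension $d\ge2$ unless stated otherwise.
\begin{itemize}
\item \emph{Classification} (Theorem~\ref{thm:classification}). $K$ is admissible if and only if there is a Schwarz generator $\cL$ such that, for every channel with Kraus operators $F_k$,
\begin{equation}\label{eq:main}
\kappa(\rho,\cE)=\sum_k\Tr\bigl[\rho\,\Gamma_\cL(F_k)\bigr].
\end{equation}
All Schwarz generators occur, and the Hermitian costs correspond bijectively to the self-adjoint ones. A classical cost is admissible if and only if it is a squared Euclidean distance (Corollary~\ref{cor:classical}).
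\item \emph{Triangle inequality} (Theorems~\ref{thm:two-copies} and~\ref{thm:exponent}). An admissible cost stays nonnegative on two copies if and only if its semigroup is completely positive. In that case $\sqrt\cK$ satisfies the triangle inequality. No power $\cK^\alpha$ with $\alpha>\frac12$ satisfies it for any nontrivial admissible cost.
\item \emph{Other couplings} (Theorems~\ref{thm:asymmetry} and~\ref{thm:jordan}). A nonzero $\cK$ satisfying \eqref{eq:admissible} is never symmetric or continuous, and this persists for a wide class of channel-based couplings. Among couplings defined by a homogeneous mean, the existence of a nonzero nonnegative cost vanishing on the identity channel singles out the Jordan product.
\item \emph{Hardness} (Theorems~\ref{thm:hardness} and~\ref{thm:no-lift}). Recognizing admissible costs is NP-hard, as is recognizing Schwarz maps. For $d\ge7$ the admissible costs have no finite semidefinite representation.
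\end{itemize}
In particular, no power of $\cK$ is a metric for any $K$. The costs that remain nonnegative on composite systems are exactly the sums of squares. Appendix~\ref{app:examples} shows that a single system admits more: for a qubit the Hermitian admissible costs form a Lorentz cone, and for $d=5$ some of them violate the triangle inequality for $\sqrt\cK$.

\paragraph{Main ideas of the proof.} The cost is linear in the state. A channel with zero cost at one faithful state therefore has zero cost at every state, and minimizes the cost at all of them. We rotate its Stinespring isometry by a unitary and differentiate. The rotation can run in both directions, so the derivative vanishes as an operator. This has no classical counterpart, because a deterministic map is a vertex of the polytope of stochastic maps.

We use the resulting identity twice. First, it shows that all these channels act in the same way on the output observables that $K$ couples to the input. With \eqref{eq:admissible}, this forces the identity channel to have zero cost. Second, at the identity channel it shows that the map obtained by reading each term $A\otimes B$ of $K$ as $X\mapsto-\frac12AXB$ preserves Hermiticity, up to a term that does not affect the cost. Formula \eqref{eq:main} follows. Channels near the identity have one nearly unconstrained Kraus operator, so nonnegativity of the cost becomes positivity of $\Gamma_\cL$.

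\subsection{Definitions, notation, and basic identities}\label{sec:conventions}

Let $\cH=\mathbb C^d$ with $d\ge2$. Channels map $\cB(\cH)$ to itself, except in Lemma~\ref{lem:rigidity} and Corollary~\ref{cor:boundary}. We write $\cE(X)=\sum_kF_kXF_k^\dagger$, $\cE^*(X)=\sum_kF_k^\dagger XF_k$ and $J_\cE=\sum_{ij}\ketbra{i}{j}\otimes\cE(\ketbra{j}{i})$. The replacement channel is $\cR_\sigma(X)=\Tr[X]\sigma$. Thus $J_{\id}=S$ and $J_{\cR_\sigma}=\one\otimes\sigma$. A state is \emph{faithful} if it is invertible, and $P_\psi=\ketbra{\psi}{\psi}$ for a unit vector $\psi$.

Fix a Hilbert--Schmidt orthonormal basis $G_1,\dots,G_{d^2-1}$ of the traceless Hermitian operators, and put $G_0=\one$. Every $K$ has a unique expansion $K=\sum_{\mu\ge0}G_\mu\otimes B_\mu$. Since $\Tr[(A\otimes B)J_\cE]=\Tr[A\,\cE^*(B)]$,
\begin{equation}\label{eq:heisenberg}
\kappa(\rho,\cE)=\Tr[\rho\,C(\cE)],\qquad
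C(\cE):=\frac12\sum_{\mu\ge0}\bigl(G_\mu\cE^*(B_\mu)+\cE^*(B_\mu^\dagger)G_\mu\bigr).
\end{equation}
Define $\cL_K$ by linear extension of
\begin{equation}\label{eq:realign}
\cL_{A\otimes B}(X)=-\tfrac12AXB .
\end{equation}
The assignment $K\mapsto\cL_K$ is a linear bijection onto the linear maps on $\cB(\cH)$. The Hilbert--Schmidt adjoint of $\cL_K$ is $\cL_{K^\dagger}$. With $K^\#:=SK^\dagger S$ we also have $\cL_{K^\#}(X)=\cL_K(X^\dagger)^\dagger$.

We call a linear map $\cL$ a \emph{unital generator} if it preserves Hermiticity and $\cL(\one)=0$. Then $\Gamma_\cL(X+c\one)=\Gamma_\cL(X)$ for all $c\in\mathbb C$. We use two standard theorems. By Lindblad \cite{Lin76}, a unital generator is a Schwarz generator if and only if $\Gamma_\cL(X)\succeq0$ for all $X$. By Gorini, Kossakowski and Sudarshan \cite{GKS76}, every unital generator has the form
\begin{equation}\label{eq:gks}
\cL(X)=i[H,X]+\sum_{i,j\ge1}g_{ij}\bigl(G_iXG_j-\tfrac12\{G_iG_j,X\}\bigr)
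\end{equation}
with $H$ Hermitian and a unique Hermitian matrix $g$, and $e^{t\cL}$ is completely positive for all $t\ge0$ if and only if $g\succeq0$. Expanding \eqref{eq:gamma} gives
\begin{equation}\label{eq:gamma-gks}
\Gamma_\cL(X)=\sum_{i,j\ge1}g_{ij}\,[G_i,X]^\dagger[G_j,X].
\end{equation}

Put $\Delta(X)=X\otimes\one-\one\otimes X$. We call $K$ \emph{quadratic} if $K=\sum_j\lambda_j\Delta(X_j)^2$ with $\lambda_j$ real and $X_j$ Hermitian. Equivalently, $K=\sum_{i,j\ge1}g_{ij}\Delta(G_i)\Delta(G_j)$ for a unique real symmetric $g$. In that case $\cL_K$ is \eqref{eq:gks} with the same $g$ and $H=0$. For a linear map $v$ from $\cB(\cH)$ to a Hilbert space with $v(\one)=0$, set
\begin{equation}\label{eq:q}
q_K[v]:=\sum_{i,j\ge1}g_{ij}\ip{v(G_i)}{v(G_j)}=\sum_j\lambda_j\norm{v(X_j)}^2 .
\end{equation}
For quadratic $K$, equation \eqref{eq:gamma-gks} then reads
\begin{equation}\label{eq:delta}
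\bra\psi\Gamma_{\cL_K}(L)\ket\psi=q_K[\delta_{L,\psi}],\qquad \delta_{L,\psi}(X):=[X,L]\psi .
\end{equation}
The cost $K_0=d\one-S=\frac12\sum_{i\ge1}\Delta(G_i)^2$ has the depolarizing generator $\cL_{K_0}(X)=\frac12(\Tr[X]\one-dX)$. For traceless $L$,
\begin{equation}\label{eq:k0}
\Gamma_{\cL_{K_0}}(L)=\tfrac12\bigl(\hsnorm{L}^2\,\one+dL^\dagger L\bigr)\succeq\tfrac12\hsnorm{L}^2\,\one .
\end{equation}

\section{Rigidity and classification}\label{sec:classification}

We first compute the cost attached to a unital generator (Lemma~\ref{lem:pairing}) and describe the zeros of an arbitrary nonnegative cost (Lemma~\ref{lem:rigidity}). These lemmas give the classification (Theorem~\ref{thm:classification}), its explicit form (Corollary~\ref{cor:quadratic}), and its classical case (Corollary~\ref{cor:classical}). The second lemma also determines which stotes with faithful input lie on the boundary of $\bQ$ (Corollary~\ref{cor:boundary}).

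\begin{lemma}[cost equals dissipation]\label{lem:pairing}
Suppose that $\cL=\cL_K$ is a unital generator. Then \eqref{eq:main} holds, and $\kappa$ determines $\Gamma_\cL$. Moreover, $\kappa\ge0$ on all state--channel pairs if and only if $\cL$ is a Schwarz generator.
\end{lemma}

\begin{proof}
We have $\sum_\mu G_\mu\cE^*(B_\mu)=\sum_{k,\mu}G_\mu F_k^\dagger B_\mu F_k=-2\sum_k\cL(F_k)^\dagger F_k$. Taking the Hermitian part,
\[
C(\cE)=-\sum_k\bigl(\cL(F_k)^\dagger F_k+F_k^\dagger\cL(F_k)\bigr)=\sum_k\Gamma_\cL(F_k),
\]
because $\sum_k\cL(F_k^\dagger F_k)=\cL(\one)=0$. This is \eqref{eq:main}, so a Schwarz generator gives a nonnegative cost.

Conversely, fix an operator $L$. For small $t>0$ let $\cE_t$ have the Kraus operators $F_1=tL$ and $F_0=(\one-t^2L^\dagger L)^{1/2}$. Since $\Gamma_\cL(F_0)=\Gamma_\cL(F_0-\one)=O(t^4)$, we get $t^{-2}C(\cE_t)\to\Gamma_\cL(L)$ as $t\to0$. Hence $\kappa$ determines $\Gamma_\cL$, and $\kappa\ge0$ implies $\Gamma_\cL(L)\succeq0$.
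\end{proof}

In the next lemma the output space $\cH_B$ may have any finite dimension. The $B_\mu$ then act on $\cH_B$, and \eqref{eq:heisenberg} is unchanged. Call a channel \emph{free} if its cost vanishes at some faithful state.

\begin{lemma}[rigidity of free channels]\label{lem:rigidity}
Suppose that $\kappa\ge0$ on all state--channel pairs. Let $\cE$ be free, let $V=\sum_kF_k\otimes\ket k$ be the Stinespring isometry of any Kraus family of $\cE$, and write $\hat B=B\otimes\one$ on the dilation space. Then:
\begin{itemize}
\item[(i)] $C(\cE)=0$, and every operator $H$ on the dilation space satisfies
\begin{equation}\label{eq:stationary}
\sum_{\mu\ge0}\bigl(G_\mu V^\dagger[\hat B_\mu,H]V+V^\dagger[\hat B_\mu^\dagger,H]VG_\mu\bigr)=0;
\end{equation}
\item[(ii)] $B_\mu F_k=F_k\,\cE^*(B_\mu)$ for all $k$ and all $\mu\ge1$;
\item[(iii)] for $\mu\ge1$, the operator $\cE^*(B_\mu)$ is the same for all free channels.
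\end{itemize}
\end{lemma}

\begin{proof}
(i) By hypothesis $C(\cE')\succeq0$ for every channel $\cE'$. A positive operator with zero expectation in a faithful state is zero, so $C(\cE)=0$. For Hermitian $H$ and real $t$, let $\cE_t$ be the channel with isometry $e^{itH}V$. The smooth function $t\mapsto C(\cE_t)$ is positive semidefinite and vanishes at $t=0$, so its derivative there is zero. That derivative is $i/2$ times the left side of \eqref{eq:stationary}. The identity is complex-linear in $H$ and therefore extends to all $H$.

(ii) Put $P=\one-VV^\dagger$ and take $H=VZP$, where $Z$ is any linear map from the dilation space to $\cH$. Then $HV=0$ and $V^\dagger H=ZP$, so $V^\dagger[\hat B,H]V=-ZP\hat BV$ for every $B$. Equation \eqref{eq:stationary} becomes $\sum_{\mu\ge0}G_\mu ZN_\mu=0$, where
\[
N_\mu=P\hat B_\mu V\quad(\mu\ge1),\qquad N_0=P\hat B_0V+\sum_{\nu\ge0}P\hat B_\nu^\dagger VG_\nu .
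\]
Letting $Z$ run over matrix units gives $\sum_\mu G_\mu\otimes N_\mu=0$. The $G_\mu$ are linearly independent, so every $N_\mu$ vanishes. For $\mu\ge1$ this says $\hat B_\mu V=VV^\dagger\hat B_\mu V=V\cE^*(B_\mu)$, whose components are the claimed equations.

(iii) If $\cE$ and $\cE'$ are free, then so is $\bar\cE=\frac12(\cE+\cE')$, by (i). Apply (ii) to $\bar\cE$ with the rescaled union of the two Kraus families. Every Kraus operator $F$ of either channel then satisfies $B_\mu F=F\bar\cE^*(B_\mu)$. Multiplying by $F^\dagger$ and summing over one family at a time gives $\cE^*(B_\mu)=\bar\cE^*(B_\mu)=\cE'^*(B_\mu)$.
\end{proof}

\begin{theorem}[classification of admissible costs]\label{thm:classification}
For an operator $K$ on $\cH\otimes\cH$ the following are equivalent:
\begin{itemize}
\item[(i)] $K$ is admissible;
\item[(ii)] $\kappa\ge0$ on all state--channel pairs, and $\kappa(\rho,\id)=0$ for all $\rho$;
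\item[(iii)] formula \eqref{eq:main} holds for some Schwarz generator $\cL$.
\end{itemize}
Every Schwarz generator occurs in (iii), and $\kappa$ determines it up to a term $i[H,\cdot\,]$. The map $K\mapsto\cL_K$ is a linear isomorphism from the cone $\cA_d$ of Hermitian admissible costs onto the cone of Hilbert--Schmidt self-adjoint Schwarz generators.
\end{theorem}

\begin{proof}
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) follow from $\Gamma_\cL\succeq0$ and $\Gamma_\cL(\one)=0$.

\emph{Step 1: (i) implies (ii).} Nonnegativity of $\cK$ gives $\kappa\ge0$. For each faithful $\rho$ choose a channel $\cE_\rho$ with $\cE_\rho(\rho)=\rho$ and $\kappa(\rho,\cE_\rho)=0$. By Lemma~\ref{lem:rigidity}(iii), for $\mu\ge1$ the operator $B_\mu':=\cE_\rho^*(B_\mu)$ does not depend on $\rho$. We have
\[
\Tr[\rho B'_\mu]=\Tr[\cE_\rho(\rho)B_\mu]=\Tr[\rho B_\mu]
\]
for all faithful $\rho$, so $B'_\mu=B_\mu$. The terms $\mu\ge1$ in \eqref{eq:heisenberg} are therefore the same for $\cE_\rho$ and for $\id$. The term $\mu=0$ contributes $\re\Tr[\rho B_0]$ to the cost at $\rho$ for both channels. Hence $\kappa(\rho,\id)=0$ for faithful $\rho$, and for all $\rho$ by continuity.

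\emph{Step 2: (ii) implies (iii).} Put $M=\sum_\mu G_\mu B_\mu=-2\cL_K(\one)$. The equation $C(\id)=0$ says that $M^\dagger=-M$. The identity channel is free, and \eqref{eq:stationary} with $V=\one$ gives
\[
\sum_\mu G_\mu HB_\mu-\sum_\mu B_\mu^\dagger HG_\mu=MH-HM^\dagger=MH+HM
\]
for all $H$. By injectivity of \eqref{eq:realign}, this means
\begin{equation}\label{eq:sharp}
K-K^\#=M\otimes\one+\one\otimes M .
\end{equation}
The right side of \eqref{eq:sharp} contributes nothing to the cost, because an anti-Hermitian operator has imaginary expectation values. So $K':=\frac12(K+K^\#)$ has the same cost as $K$. The map $\cL_{K'}$ preserves Hermiticity since $K'^\#=K'$, and $\cL_{K'}(\one)=-\frac14(M+M^\dagger)=0$. Lemma~\ref{lem:pairing} now gives (iii) with $\cL=\cL_{K'}$.

\emph{Step 3: existence and uniqueness.} Every Schwarz generator equals $\cL_K$ for some $K$, and Lemma~\ref{lem:pairing} applies to that $K$. Two generators with the same cost have the same dissipation function. By polarization their difference is a Hermiticity-preserving derivation of $\cB(\cH)$, hence of the form $i[H,\cdot\,]$.

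\emph{Step 4: Hermitian costs.} If $K$ is Hermitian and admissible, the left side of \eqref{eq:sharp} is Hermitian and the right side is anti-Hermitian. Both vanish, so $K=K'$ and $\cL_K$ is a Schwarz generator. The converse is Lemma~\ref{lem:pairing}. Finally, $K$ is Hermitian exactly when $\cL_K$ is self-adjoint.
\end{proof}

\begin{corollary}[admissible costs are quadratic]\label{cor:quadratic}
A Hermitian $K$ is admissible if and only if $K=\sum_j\lambda_j\Delta(X_j)^2$, with $\lambda_j$ real and $X_j$ Hermitian, and
\begin{equation}\label{eq:criterion}
q_K[\delta_{L,\psi}]=\sum_j\lambda_j\norm{[X_j,L]\psi}^2\ge0\qquad\text{for all }L\in\cB(\cH),\ \psi\in\cH .
\end{equation}
\end{corollary}

\begin{proof}
By Step 4, $K\in\cA_d$ satisfies $K=SKS$. Hence $K=A\otimes\one+\one\otimes A-2\sum_{i,j\ge1}g_{ij}G_i\otimes G_j$ with $g$ real symmetric. The equation $\cL_K(\one)=0$ gives $A=\sum g_{ij}G_iG_j$, so $K$ is quadratic. For quadratic $K$, apply Lemma~\ref{lem:pairing} and \eqref{eq:delta}.
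\end{proof}

\begin{corollary}[classical costs]\label{cor:classical}
For a real function $c$, the operator $K=\sum_{x,y}c(x,y)\ketbra{xy}{xy}$ is admissible if and only if $c(x,y)=\norm{a_x-a_y}^2$ for some points $a_x$ of a Euclidean space.
\end{corollary}

\begin{proof}
The map $\cL_K$ multiplies the $(x,y)$ entry of a matrix by $-\frac12c(x,y)$. If $K$ is admissible, $\cL_K$ is a unital generator, so $c$ is symmetric with zero diagonal. Let $\psi$ be the uniform unit vector and let $\sum_x\phi_x=0$. Since $P_\psi\phi=0$,
\[
0\le\bra\phi\Gamma_{\cL_K}(P_\psi)\ket\phi=\bra\phi\cL_K(P_\psi)\ket\phi=-\frac1{2d}\sum_{x,y}c(x,y)\bar\phi_x\phi_y .
\]
Schoenberg's theorem \cite{Sch38} states that a symmetric kernel with zero diagonal satisfying this inequality is a squared Euclidean distance. Conversely, such a kernel gives $K=\sum_j\Delta(X_j)^2$, where $X_j$ is the diagonal matrix of $j$-th coordinates of the points.
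\end{proof}

For example, $\abs{x-y}^p$ on $\{0,1,2\}$ is not admissible for any $p>2$, although the operator $K$ is positive semidefinite.

\begin{corollary}[boundary stotes]\label{cor:boundary}
Let $\rho$ be faithful and let $\cE$ be a channel with arbitrary output space $\cH_B$. Then $Q_{\rho,\cE}$ lies on the boundary of $\bQ$ if and only if $\cE^*(P)$ is a projection for some projection $P\ne0,\one$ on $\cH_B$.
\end{corollary}

\begin{proof}
A point of $\bQ$ is on the boundary exactly when some nonzero Hermitian $K\in\bQ^*$ vanishes on it.

(\emph{If.}) Take $K=(\cE^*(P)\otimes\one-\one\otimes P)^2\ne0$. By \eqref{eq:heisenberg}, its cost at a state $\rho'$ and a channel with isometry $V'$ is $\hsnorm{(\hat PV'-V'\cE^*(P))\sqrt{\rho'}}^2\ge0$. At $(\rho,\cE)$ the cost is $\Tr[\rho(\cE^*(P)-\cE^*(P)^2)]=0$.

(\emph{Only if.}) The channel $\cE$ is free for some nonzero $K\in\bQ^*$, whose coefficients $B_\mu$ are Hermitian. Suppose that some $B_\mu$ with $\mu\ge1$ is not a scalar. By Lemma~\ref{lem:rigidity}(ii), $\hat B_\mu$ preserves the range of $V$. So does $\hat P$ for each spectral projection $P$ of $B_\mu$, and then $V^\dagger\hat PV$ is a projection.

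Otherwise $K=A\otimes\one+\one\otimes B$, and we may take the least eigenvalue of $B$ to be zero. Replacement channels show that $A\succeq0$. The equation $\Tr[\rho(A+\cE^*(B))]=0$ then gives $A=0$ and $\cE^*(B)=0$. Hence $B\ne0$, and its support projection $P\ne0,\one$ has $\cE^*(P)=0$.
\end{proof}

\section{Metric properties and the choice of coupling}\label{sec:metric}

This section treats the remaining axioms of a distance. Theorems~\ref{thm:two-copies} and~\ref{thm:exponent} concern the triangle inequality, and Remark~\ref{rem:separation} concerns separation of states. Theorems~\ref{thm:asymmetry} and~\ref{thm:jordan} allow couplings other than stotes.

The \emph{two-copy cost} of $K$ is $K_{A_1B_1}+K_{A_2B_2}$, for a system $\cH\otimes\cH$ with input $A_1A_2$ and output $B_1B_2$. It is the analogue of $c(x_1,y_1)+c(x_2,y_2)$.

\begin{theorem}[two copies force a sum of squares]\label{thm:two-copies}
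Let $K$ be admissible, with Schwarz generator $\cL$. The following are equivalent:
\begin{itemize}
\item[(i)] the two-copy cost is nonnegative on all state--channel pairs;
\item[(ii)] $e^{t\cL}$ is completely positive for all $t\ge0$;
\item[(iii)] there are operators $Y_j$ such that $\kappa(\rho,\cE)=\sum_{j,k}\hsnorm{[Y_j,F_k]\sqrt\rho}^2$.
\end{itemize}
For Hermitian $K$ they hold if and only if $K=\sum_j\Delta(X_j)^2$ with $X_j$ Hermitian. When they hold, $\sqrt\cK$ satisfies the triangle inequality.
\end{theorem}

The test vectors in the proof come from the argument of Benatti, Floreanini and Romano \cite{BFR02} for tensor squares of positive semigroups. The last step is Duvenhage's inequality \cite{Duv22,Duv23}, written with Kraus operators.

\begin{proof}
The term \eqref{eq:sharp} affects neither the cost nor the two-copy cost, and by \eqref{eq:gks} condition (ii) does not depend on the Hamiltonian part. We may thus assume $\cL=\cL_K$. Condition (ii) is $g\succeq0$.

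\emph{Equivalence of (i) and (ii).} The two-copy cost corresponds under \eqref{eq:realign} to the unital generator $\cL\otimes\id+\id\otimes\cL$, whose dissipation function is
\[
\Gamma^{(2)}(L)=\sum_{i,j}g_{ij}\bigl([G_i\otimes\one,L]^\dagger[G_j\otimes\one,L]+[\one\otimes G_i,L]^\dagger[\one\otimes G_j,L]\bigr).
\]
By Lemma~\ref{lem:pairing}, (i) is equivalent to $\Gamma^{(2)}\succeq0$. This holds if $g\succeq0$.

For the converse, let $Z=TDT^{-1}$ be traceless with $D$ diagonal. Then $Z=Z'Z''$, where $Z'=TDT^{\mathsf T}$ and $Z''=(TT^{\mathsf T})^{-1}$ are symmetric matrices. The vectors $\psi=\sum Z'_{ab}\ket{ab}$ and $\phi=\sum\overline{Z''_{ab}}\ket{ab}$ are swap-invariant, and
\[
\ip\phi\psi=\Tr[Z]=0,\qquad \bra\phi G_i\otimes\one\ket\psi=\bra\phi\one\otimes G_i\ket\psi=\Tr[G_iZ]=:z_i .
\]
With $L=\ketbra\phi\phi$ we obtain $\bra\psi\Gamma^{(2)}(L)\ket\psi=2\norm\phi^2\sum g_{ij}\bar z_iz_j$. Diagonalizable matrices are dense among traceless ones, so $\Gamma^{(2)}\succeq0$ implies $g\succeq0$.

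\emph{Equivalence of (ii) and (iii).} If $g\succeq0$, diagonalizing $g$ in \eqref{eq:gamma-gks} gives (iii). Conversely, the cost in (iii) comes from the generator $X\mapsto\sum_j(Y_j^\dagger XY_j-\frac12\{Y_j^\dagger Y_j,X\})$, whose semigroup is completely positive. Uniqueness in Theorem~\ref{thm:classification} gives (ii). For Hermitian $K$ the matrix $g$ is real, and $g\succeq0$ means exactly that $K=\sum_j\Delta(X_j)^2$.

\emph{Triangle inequality.} Let $\cE(\rho)=\sigma$ and $\cE'(\sigma)=\tau$ be optimal, with Kraus operators $F_k$ and $F'_l$. Then
\[
[Y_j,F'_lF_k]\sqrt\rho=F'_l[Y_j,F_k]\sqrt\rho+[Y_j,F'_l]F_k\sqrt\rho .
\]
Summed over $j,k,l$, the squared Hilbert--Schmidt norms of these three terms are $\kappa(\rho,\cE'\circ\cE)$, $\kappa(\rho,\cE)$ and $\kappa(\sigma,\cE')$. Minkowski's inequality gives $\sqrt{\cK(\rho,\tau)}\le\sqrt{\cK(\rho,\sigma)}+\sqrt{\cK(\sigma,\tau)}$.
\end{proof}

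Thus the triangle inequality follows from nonnegativity on two copies and zero self-cost. Classically there is no such implication. Proposition~\ref{prop:failure} shows that one copy is not enough. The exponent $\frac12$ is optimal for every cost, as is known for the swap cost on positive qubit couplings \cite{FECZ22}.

\begin{theorem}[no exponent above one half]\label{thm:exponent}
Let $K$ be admissible and $\alpha>\frac12$. If $\cK^\alpha$ satisfies the triangle inequality on faithful states, then $\kappa$ vanishes identically.
\end{theorem}

\begin{proof}
Let $U=e^{iH}$ be unitary and let $\rho$ be faithful. By \eqref{eq:main}, conjugation by $e^{iH/n}$ costs at most $\opnorm{\Gamma_\cL(e^{iH/n}-\one)}\le c/n^2$ at every state, with $c$ independent of $n$. Splitting $U$ into $n$ steps gives $\cK(\rho,U\rho U^\dagger)^\alpha\le n(c/n^2)^\alpha\to0$. Hence some free channel $\cE$ maps $\rho$ to $U\rho U^\dagger$.

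The identity channel is also free, so Lemma~\ref{lem:rigidity}(iii) gives $\cE^*(B_\mu)=B_\mu$ for $\mu\ge1$. Therefore $\Tr[U\rho U^\dagger B_\mu]=\Tr[\rho B_\mu]$ for all $U$ and all faithful $\rho$, and these $B_\mu$ are scalars. It follows that $\kappa(\rho,\cE)=f(\rho)+h(\cE(\rho))$ for all pairs, with $f$ and $h$ linear. Zero self-cost gives $h=-f$ on states. Since any state can be mapped to any other, nonnegativity makes $f$ constant on states.
\end{proof}

\begin{remark}[separation of states]\label{rem:separation}
For $K\in\cA_d$, we have $\cK(\rho,\sigma)>0$ for all faithful $\rho$ and all $\sigma\ne\rho$ if and only if the $B_\mu$ with $\mu\ge1$ have trivial commutant. Indeed, by Lemma~\ref{lem:rigidity} the Kraus operators of a free channel commute with these $B_\mu$. Conversely, a nontrivial commutant contains a nonscalar unitary $U$. Since $B_i$ differs from $-2\sum_jg_{ij}G_j$ by a scalar, \eqref{eq:gamma-gks} gives $\Gamma_{\cL_K}(U)=0$.
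\end{remark}

The failure of symmetry was observed in \cite{HCW26} for the cost $K_0$. It needs very little of the structure of stotes.

\begin{theorem}[asymmetry is unavoidable]\label{thm:asymmetry}
Let $\kappa(\rho,\cE)$ be any real function that is affine in $\cE$, and define $\cK$ by the minimum in \eqref{eq:cost}. Suppose that for some Hermitian $K$ and all states $\rho,\sigma$,
\begin{equation}\label{eq:rule}
\kappa(\rho,\cR_\sigma)=\Tr[K(\rho\otimes\sigma)],\qquad \kappa(\one/d,\id)=\Tr[KS]/d .
\end{equation}
If $\cK$ satisfies \eqref{eq:admissible} and is not identically zero, there is a pure state $P$ such that the states $\sigma_t=(1-t)P+t\one/d$ satisfy
\[
\lim_{t\downarrow0}\cK(P,\sigma_t)=0,\qquad\lim_{t\downarrow0}\cK(\sigma_t,P)=\Tr[K(P\otimes P)]>0 .
\]
In particular, $\cK$ is discontinuous and is not within a constant factor of any symmetric function.
\end{theorem}

\begin{proof}
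The bilinear function $b(\rho,\sigma)=\Tr[K(\rho\otimes\sigma)]$ satisfies $b\ge\cK\ge0$. If $b(\one/d,\one/d)=0$, then $b$ vanishes on all pairs of states, and so does $\cK$. Hence $\Tr[K]>0$. Also $\Tr[KS]\ge0$ by \eqref{eq:rule}. The Haar average of $b(P,P)$ over pure states equals $(\Tr[K]+\Tr[KS])/(d(d+1))$, so some $P$ has $b(P,P)>0$.

A channel mapping the faithful state $\sigma_t$ to $P$ maps every state to $P$. Thus $\cK(\sigma_t,P)=b(\sigma_t,P)\to b(P,P)$. In the other direction, let $\cE$ fix $P$ at zero cost. The channel $(1-t)\cE+t\cR_{\one/d}$ maps $P$ to $\sigma_t$ at cost $t\,b(P,\one/d)$.
\end{proof}

Every cost \eqref{eq:cost} satisfies \eqref{eq:rule}, with $K$ replaced by its Hermitian part. So do the costs defined by the following couplings. Let $m\colon(0,\infty)^2\to\mathbb C$ be homogeneous of degree one, with $m(a,a)=a$ and $m(b,a)=\overline{m(a,b)}$. For a faithful state with spectral decomposition $\rho=\sum_ip_iP_i$, put
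\begin{equation}\label{eq:mean}
Q^m_{\rho,\cE}=\sum_{i,j}m(p_i,p_j)\,(P_i\otimes\one)J_\cE(P_j\otimes\one).
\end{equation}
When $m$ extends continuously to $[0,\infty)^2$, the same formula covers all states. The arithmetic mean gives the stote. The geometric mean gives the Leifer--Spekkens operator \cite{LS13}, which is a partial transpose of the coupling in \cite{DT21}. For that mean, the only coupling of a pure state $P$ with itself is $P\otimes P$, so Theorem~\ref{thm:asymmetry} recovers \cite[Thm.~1.3]{GJY26}.

\begin{theorem}[transport selects the Jordan product]\label{thm:jordan}
Suppose that a nonzero Hermitian $K$ satisfies $\Tr[KQ^m_{\rho,\cE}]\ge0$ for all faithful $\rho$ and all channels $\cE$, with equality for $\cE=\id$. Then $m(a,b)=\frac12(a+b)$.
\end{theorem}

\begin{proof}
Since $Q^m_{\rho,\cR_\sigma}=\rho\otimes\sigma$, we have $\Tr[K]>0$ as in the previous proof. The hypotheses are preserved when $K$ is conjugated by $U\otimes U$. Averaging over $U$ gives an operator $\alpha\one-\beta S$ with the same trace that also satisfies them. Equality at $(\one/d,\id)$ gives $\alpha=\beta d$, and the positive trace gives $\beta>0$. So $K_0$ satisfies the hypotheses.

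Take $\rho=\operatorname{diag}(a,b,\dots,b)$ with $a+(d-1)b=1$, and let $\cE$ be conjugation by the diagonal unitary with entries $u=(e^{-i\theta},1,\dots,1)$. Then $\Tr[SQ^m_{\rho,\cE}]=\sum_{i,j=1}^dm(\rho_{ii},\rho_{jj})\bar u_iu_j$, and hence
\[
\Tr[K_0Q^m_{\rho,\cE}]=(d-1)\bigl(a+b-2\re[e^{i\theta}m(a,b)]\bigr).
\]
This is nonnegative for all $\theta$ and zero at $\theta=0$. Therefore $m(a,b)$ is real and equals $\frac12(a+b)$. Homogeneity removes the normalization of $(a,b)$.
\end{proof}

Lie and Ng \cite{LN24} characterize the Jordan product by operational axioms on states over time. Theorem~\ref{thm:jordan} characterizes it within the family \eqref{eq:mean} by the existence of a single cost.

\section{Hardness and semidefinite non-representability}\label{sec:hardness}

The sums of squares in Theorem~\ref{thm:two-copies} are recognized by the condition $g\succeq0$. We now show that the full cone $\cA_d$ has no comparable description. The reduction places a block-positivity problem in one corner of the cost, and uses an extra level to penalize all other directions in \eqref{eq:criterion}.

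Let $\cH=\mathbb C\ket0\oplus\mathbb C^n\oplus\mathbb C^r$, so $d=1+n+r$. For a Hermitian $W$ on $\mathbb C^n\otimes\mathbb C^r$, let $\beta(W)$ be the minimum of $\bra zW\ket z$ over unit product vectors. For $u=(a,b)$ put $E_u=\ketbra ab$, where $a$ indexes the basis of $\mathbb C^n$ and $b$ that of $\mathbb C^r$. Define
\begin{equation}\label{eq:embedding}
D[Y]=\{\Delta(Y)^\dagger,\Delta(Y)\},\qquad
K_W=\sum_{u,u'}W_{uu'}\{\Delta(E_u)^\dagger,\Delta(E_{u'})\},\qquad
\Pi=\sum_jD[\ketbra0j],
\end{equation}
where $j$ runs over the whole basis of $\cH$. If $Y=X_1+iX_2$ with $X_1,X_2$ Hermitian, then $D[Y]=2\Delta(X_1)^2+2\Delta(X_2)^2$. So $D[Y]$ is quadratic and
\[
q_{D[Y]}[v]=\norm{v(Y)}^2+\norm{v(Y^\dagger)}^2 .
\]
A spectral decomposition $W=\sum_k\lambda_k\ketbra{w_k}{w_k}$ gives $K_W=\sum_k\lambda_kD[Y_k]$ with $Y_k=\sum_u\overline{w_k(u)}E_u$. Hence $K_W$ is quadratic as well.

\begin{proposition}[embedding of block positivity]\label{prop:embedding}
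Let $R$ be real and $K=K_W+R\,\Pi$.
\begin{itemize}
\item[(i)] If $\beta(W)\ge\varepsilon>0$, $\opnorm W\le w$ and $R\ge(d+1)(w+w^2/\varepsilon)$, then $K\in\cA_d$.
\item[(ii)] There are orthogonal unit vectors $\psi,\chi$ such that conjugation by $\one-2P_\chi$, which fixes $P_\psi$, has cost $4\beta(W)$ at $P_\psi$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $\abs{v}^2=\sum_u(\norm{v(E_u)}^2+\norm{v(E_u^\dagger)}^2)$. The sesquilinear form associated with $q_{K_W}$ is bounded by $\opnorm W\abs v\abs{v'}$. For the scalar-valued map $v(X)=\bra\chi X\ket\psi$ with $\chi\perp\psi$,
\begin{equation}\label{eq:rank-one}
q_{K_W}[v]=\bra zW\ket z+\bra{z'}W\ket{z'},\qquad \abs v^2=\norm z^2+\norm{z'}^2,
\end{equation}
where $z_{ab}=\bar\chi_a\psi_b$ and $z'_{ab}=\bar\psi_a\chi_b$ are product vectors.

(i) We check \eqref{eq:criterion} for a unit vector $\psi$. After subtracting a scalar from $L$, the vector $\phi=L\psi$ is orthogonal to $\psi$. Write $L=L_0+\ketbra\phi\psi$, so that $L_0\psi=0$. Then $\delta_{L,\psi}=v_0+v_1$, where
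\[
v_0(X)=-L_0X\psi,\qquad v_1(X)=X\phi-\bra\psi X\ket\psi\phi .
\]
Each coordinate of $v_0$ is a map of the kind in \eqref{eq:rank-one}. Hence $q_{K_W}[v_0]\ge\varepsilon\abs{v_0}^2$. Summing over all matrix units and using $\phi\perp\psi$ gives
\[
\abs{v_1}^2\le\sum_{j,k}\norm{\phi_k\ket j-\bar\psi_j\psi_k\phi}^2=(d+1)\norm\phi^2 .
\]
Consequently
\[
q_{K_W}[\delta_{L,\psi}]\ge\varepsilon\abs{v_0}^2-2w\abs{v_0}\abs{v_1}-w\abs{v_1}^2\ge-(d+1)(w+w^2/\varepsilon)\norm\phi^2 .
\]
The penalty compensates for this, because
\[
q_\Pi[\delta_{L,\psi}]\ge\sum_j\norm{\phi_j\ket0-\psi_jL\ket0}^2=\norm\phi^2+\norm{L\ket0}^2\ge\norm\phi^2 .
\]

(ii) Choose unit vectors $\chi\in\mathbb C^n$ and $\psi\in\mathbb C^r$ such that $\bar\chi\otimes\psi$ attains $\beta(W)$. For $U=\one-2P_\chi$ we have $\delta_{U,\psi}(X)=2\bra\chi X\ket\psi\chi$. This map vanishes on all $\ketbra0j$ and $\ketbra j0$, and $z'=0$ in \eqref{eq:rank-one}. By Lemma~\ref{lem:pairing} the cost is $q_K[\delta_{U,\psi}]=4\beta(W)$.
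\end{proof}

Hardness of block positivity goes back to Gurvits \cite{Gur03}. We use an explicit reduction from the clique problem to keep track of the gap.

\begin{theorem}[admissibility and the Schwarz property are NP-hard]\label{thm:hardness}
Both of the following promise problems are NP-hard.
\begin{itemize}
\item[(i)] Given a rational quadratic $K$ with polynomially bounded entries, distinguish $K\in\cA_d$ from the case that $\cK(P,P)\le-1/d^2$ for some pure state $P$.
\item[(ii)] Given a rational, unital, self-adjoint, Hermiticity-preserving map on $\cB(\mathbb C^d)$, distinguish a Schwarz map from a map that is not positive.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The source problem.} Take a graph on $n$ vertices with clique number $\omega$, and an integer $2\le k\le n$. The Motzkin--Straus theorem \cite{MS65} states that the maximum of $\sum_{\text{edges }ij}x_ix_j$ over probability vectors is $\frac12(1-1/\omega)$. Put $s_{ij}=\ket{ij}+\ket{ji}$ and
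\[
W=\Bigl(2-\frac1k-\frac1{k-1}\Bigr)\one-\sum_{\text{edges }ij}\ketbra{s_{ij}}{s_{ij}},\qquad\varepsilon=\frac1{k(k-1)} .
\]
The $s_{ij}$ are orthogonal, so $\opnorm W\le2$. For unit vectors $y,y'$ let $x_i=\frac12(\abs{y_i}^2+\abs{y'_i}^2)$. Cauchy--Schwarz gives $\abs{y_iy'_j+y_jy'_i}^2\le4x_ix_j$, with equality when $y=y'$. Hence $\beta(W)=\frac2\omega-\frac1k-\frac1{k-1}$. This is at least $\varepsilon$ if $\omega<k$, and at most $-\varepsilon$ if $\omega\ge k$.

\emph{Costs.} With $r=n$, set $K=K_W+(d+1)(2+4/\varepsilon)\Pi+\varepsilon K_0$. If $\omega<k$, then $K-\varepsilon K_0$ and $K$ are admissible by Proposition~\ref{prop:embedding}(i). If $\omega\ge k$, take the reflection of Proposition~\ref{prop:embedding}(ii). Its $K_0$-cost is $4\bra\psi\cL_{K_0}(P_\chi)\ket\psi=2$. Its $K$-cost is therefore at most $-2\varepsilon\le-1/d^2$.

\emph{Schwarz maps.} Let $\cL=\cL_K$, choose an integer $\Lambda\ge\hsnorm K$ of polynomial size, and put $\Phi=\id+t\cL$ with $t=\varepsilon/(2\Lambda^2)$. Then
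\[
\Phi(L^\dagger L)-\Phi(L)^\dagger\Phi(L)=t\,\Gamma_\cL(L)-t^2\cL(L)^\dagger\cL(L).
\]
Both terms on the right are unchanged when a scalar is added to $L$, so take $L$ traceless. If $\omega<k$, then $\Gamma_\cL(L)\succeq\frac\varepsilon2\hsnorm L^2\one$ by \eqref{eq:k0}, while $\opnorm{\cL(L)}\le\Lambda\hsnorm L$. So $\Phi$ is a Schwarz map. If $\omega\ge k$, then $\bra\psi\Phi(P_\chi)\ket\psi=t\bra\psi\Gamma_\cL(P_\chi)\ket\psi$, which is $t/4$ times the cost of the reflection. This is negative, so $\Phi$ is not positive.
\end{proof}

\begin{theorem}[admissible costs have no semidefinite lift]\label{thm:no-lift}
For $d\ge7$, neither $\cA_d$ nor the cone of Schwarz generators on $\cB(\mathbb C^d)$ is a spectrahedral shadow.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:classification}, $\cA_d$ is isomorphic to a linear section of the second cone, so it suffices to treat $\cA_d$. Take $n=3$ and $r=d-4$. If $\cA_d$ is a spectrahedral shadow, so is the cone
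\[
\{W:\ K_W+R\,\Pi\in\cA_d\text{ for some }R\in\mathbb R\}.
\]
By Proposition~\ref{prop:embedding}, this cone contains $\{\beta>0\}$ and is contained in $\{\beta\ge0\}$. Its dual is therefore the separable cone of $\mathbb C^n\otimes\mathbb C^r$. Duals of spectrahedral shadows are spectrahedral shadows \cite{GN11}. But Fawzi \cite{Faw21} proved that the separable states are not a spectrahedral shadow when $n,r\ge2$ and $n+r>5$.
\end{proof}

\section{Open problems}\label{sec:open}

(1)~\emph{The triangle inequality on one copy.} The admissible costs for which $\sqrt\cK$ satisfies the triangle inequality include all sums of squares, and exclude the cost in Proposition~\ref{prop:failure}. We have no exact description of them. Does every admissible qubit cost qualify? Does every admissible cost satisfy the triangle inequality with some exponent $\alpha>0$?

(2)~\emph{Small dimensions.} The cone $\cA_2$ has a semidefinite representation by Proposition~\ref{prop:qubit}. The cases $3\le d\le6$ remain open.

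(3)~\emph{Other means.} For stotes, zero self-cost forces the identity channel to cost nothing. Theorem~\ref{thm:jordan} assumes this stronger property. Does \eqref{eq:admissible} alone select the arithmetic mean among continuous real means?

\section*{LLM use disclosure}

The results were derived, and the text written, by an AI system. No proof relies on numerical computation.

\appendix
\section{The qubit cone and a failure of the triangle inequality}\label{app:examples}

Both results in this appendix concern admissible costs that are not sums of squares. Schwarz maps and generators of Pauli type were studied in \cite{CM19,CB24}; we include the short computation needed here.

\begin{proposition}[qubit costs form a Lorentz cone]\label{prop:qubit}
For $d=2$, a quadratic cost with real symmetric $3\times3$ matrix $g$ is admissible if and only if $\Tr[g]\ge\hsnorm g$. In particular, $2\Delta(\sigma_x)^2+2\Delta(\sigma_y)^2-\Delta(\sigma_z)^2$ is admissible, and its two-copy cost takes negative values.
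\end{proposition}

\begin{proof}
Take $G_i=\sigma_i/\sqrt2$. Put $h=\Tr[g]\one-g$ and $s=\frac12(\Tr[g]^2-\Tr[g^2])$. In an eigenbasis of $g$ one checks that $\adj h=g^2+s\one$. For $L=(a+ib)\cdot\vec\sigma$ with $a,b\in\mathbb R^3$, equation \eqref{eq:gamma-gks} gives
\[
\Gamma_{\cL_K}(L)=2(a^{\mathsf T}ha+b^{\mathsf T}hb)\one-4\,\bigl(g(a\times b)\bigr)\cdot\vec\sigma .
\]
So admissibility means $a^{\mathsf T}ha+b^{\mathsf T}hb\ge2\norm{g(a\times b)}$ for all $a,b$.

Taking $b=0$ gives $h\succeq0$, and hence $\Tr[g]\ge0$. Taking $a$ and $b$ along the first two eigenvectors gives $h_1h_2\ge g_3^2$, that is, $s\ge0$. Conversely, $\Tr[g]\ge\hsnorm g$ implies $h\succeq0$ and $s\ge0$. With $c=a\times b$,
\[
a^{\mathsf T}ha+b^{\mathsf T}hb\ge2\norm{h^{1/2}a\times h^{1/2}b}=2\sqrt{c^{\mathsf T}(\adj h)c}\ge2\norm{gc}.
\]
The example has $g$ proportional to $\operatorname{diag}(2,2,-1)$, and Theorem~\ref{thm:two-copies} applies to it.
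\end{proof}

\begin{proposition}[one copy does not suffice]\label{prop:failure}
There is a cost in $\cA_5$ for which $\sqrt\cK$ violates the triangle inequality on three orthogonal pure states.
\end{proposition}

\begin{proof}
Let $\cH=\cH_1\oplus\cH_2$, where $\cH_1=\mathbb C^3$ has basis $e_0,e_1,e_2$ and $\cH_2=\mathbb C^2$. Let $T$ be the cyclic shift $e_j\mapsto e_{j+1}$, and put
\[
U_0=\one,\quad U_1=T\oplus\sigma_x,\quad U_2=T^2\oplus\sigma_z,\qquad v_j(X)=U_j^\dagger Xe_j,\qquad w=v_0-2v_1+v_2 .
\]
The unitary $U_kU_j^\dagger$ maps $e_j$ to $e_k$, and $[X,U_kU_j^\dagger]e_j=U_k(v_k-v_j)(X)$. Its cost at $P_{e_j}$ for a quadratic $K$ is therefore $q_K[v_k-v_j]$. The parallelogram law gives
\begin{equation}\label{eq:parallelogram}
q_K[v_2-v_0]=2q_K[v_1-v_0]+2q_K[v_2-v_1]-q_K[w].
\end{equation}
We find $K\in\cA_5$ with $q_K[w]<0$, and then add a penalty that makes $U_2$ nearly optimal.

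\emph{Step 1: a space of operators.} Let $\cY$ be the four-dimensional space of operators $Y\colon\cH_1\to\cH_2$, extended by zero on $\cH_2$, with $w(Y)=Ye_0-2\sigma_xYe_1+\sigma_zYe_2=0$. It has two properties.
\begin{itemize}
\item[(a)] For nonzero $f\in\cH_1$ and $y\in\cH_2$, some $Y\in\cY$ has $\ip y{Yf}\ne0$. Otherwise $\ip y{Yf}=\ip\eta{w(Y)}$ for some $\eta\ne0$ and all $Y\colon\cH_1\to\cH_2$. Then $\eta$, $\sigma_x\eta$ and $\sigma_z\eta$ are all multiples of $y$, which is impossible.
\item[(b)] For linearly independent $f,f'\in\cH_1$, some $Y\in\cY$ has $Yf=0\ne Yf'$. The elements killing $f$ form a space of dimension at least two. Those killing both vectors have the form $\ketbra yh$, with a fixed nonzero $h\perp f,f'$ and with $y$ in the kernel of the nonzero matrix $\bar h_0\one-2\bar h_1\sigma_x+\bar h_2\sigma_z$. They form a space of dimension at most one.
\end{itemize}

\emph{Step 2: commutator maps vanishing on $\ker w$.} Suppose that $\delta=\delta_{L,\xi}$ vanishes on every Hermitian $X$ with $w(X)=0$. We claim that $\delta(Y)=\delta(Y^\dagger)=0$ for \emph{all} $Y\colon\cH_1\to\cH_2$. By linearity, $\delta$ vanishes on $\cB(\cH_2)$, on $\cY$, and on the adjoints of elements of $\cY$. Write $\phi=L\xi$, so that $\delta(X)=X\phi-LX\xi$. Subtracting a scalar from $L$ does not change $\delta$.

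First let $\xi\notin\cH_1$. Vanishing on $\cB(\cH_2)$ shows that $L$ acts on $\cH_2$ as a scalar. After subtracting it, $L|_{\cH_2}=0$ and $\phi\in\cH_1$. For $Y\in\cY$ we get $0=\delta(Y)=Y\phi$, so $\phi=0$ by (a). Next $0=\delta(Y^\dagger)=-LY^\dagger\xi$, and the vectors $Y^\dagger\xi$ span $\cH_1$ by (a). Hence $L=0$ and $\delta=0$.

Now let $0\ne\xi\in\cH_1$. Vanishing on the projection onto $\cH_2$ gives $\phi\in\cH_1$. We have $Y\phi=LY\xi$ for $Y\in\cY$, so $\phi$ is a multiple of $\xi$ by (b). After subtracting a scalar, $\phi=0$. The vectors $Y\xi$ span $\cH_2$ by (a), so $L|_{\cH_2}=0$. For any $Y\colon\cH_1\to\cH_2$ we now have $\delta(Y)=-LY\xi=0$, and $\delta(Y^\dagger)=0$ because $Y^\dagger\xi=0$. This proves the claim.

\emph{Step 3: separation.} Identify a map $v$ with the real quadratic form $X\mapsto\norm{v(X)}^2$ on traceless Hermitian operators. Then $q_K[v]$ is the trace pairing of this form with $g$. By Corollary~\ref{cor:quadratic}, $\cA_5$ is the dual of the convex cone generated by the forms of the maps $\delta_{L,\xi}$. That cone is closed: unit $\xi$ and traceless $L$ with $\hsnorm L=1$ give a compact generating set, on which $q_{K_0}\ge\frac12$ by \eqref{eq:k0}.

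If $q_K[w]\ge0$ for all $K\in\cA_5$, the bipolar theorem gives a finite sum $\norm{w(X)}^2=\sum_s\norm{\delta_{L_s,\xi_s}(X)}^2$. It holds for all Hermitian $X$, since every map in it kills $\one$. Each summand satisfies the hypothesis of Step 2, so the sum vanishes at $X=\ketbra y{e_0}+\ketbra{e_0}y$ for $y\in\cH_2$. But $w(X)=y$. Hence some $K\in\cA_5$ has $q_K[w]<0$.

\emph{Step 4: the penalty.} Let $\{Z_l\}$ be a basis of the real space of Hermitian $X$ with $v_0(X)=v_1(X)=v_2(X)$. This space contains the Hermitian circulants on $\cH_1$. It also contains $Y+Y^\dagger$, where $Y\colon\cH_1\to\cH_2$ is given by $Ye_j=U_jy$ with $y\in\cH_2$. So the vectors $Z_le_0$ span $\cH$ over $\mathbb C$. For $R\ge0$ the cost $K_R=K+R\sum_l\Delta(Z_l)^2$ is admissible, and the added term charges nothing for $U_kU_j^\dagger$ at $P_{e_j}$. Thus its optimal cost satisfies $\cK_R(P_{e_j},P_{e_k})\le q_K[v_k-v_j]$.

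Suppose that a channel maps $P_{e_0}$ to $P_{e_2}$ and the added term charges it nothing. Each Kraus operator $F$ then satisfies $Fe_0=ce_2$ for a scalar $c$, and $FZ_le_0=cZ_le_2=cU_2Z_le_0$ for all $l$. Hence $F=cU_2$. By compactness, optimal channels from $P_{e_0}$ to $P_{e_2}$ converge to conjugation by $U_2$ as $R\to\infty$, and $\cK_R(P_{e_0},P_{e_2})\to q_K[v_2-v_0]$. By \eqref{eq:parallelogram}, for large $R$,
\[
\cK_R(P_{e_0},P_{e_2})>2\cK_R(P_{e_0},P_{e_1})+2\cK_R(P_{e_1},P_{e_2}).
\]
Since $2x+2y\ge(\sqrt x+\sqrt y)^2$, the triangle inequality for $\sqrt{\cK_R}$ fails.
\end{proof}

\begin{thebibliography}{CEF\.Z23}
\small
\raggedright

\bibitem[BFR02]{BFR02}
Fabio Benatti, Roberto Floreanini, and Raffaele Romano.
``Complete positivity and dissipative factorized dynamics''.
\emph{J. Phys. A} \textbf{35}, L551 (2002).

\bibitem[CB24]{CB24}
Dariusz Chru\'sci\'nski and Bihalan Bhattacharya.
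``A class of Schwarz qubit maps with diagonal unitary and orthogonal symmetries''.
\emph{arXiv:2404.10895} (2024).

\bibitem[CM19]{CM19}
Dariusz Chru\'sci\'nski and Farrukh Mukhamedov.
``Dissipative generators, divisible dynamical maps and Kadison--Schwarz inequality''.
\emph{arXiv:1908.05702} (2019).

\bibitem[CEF\.Z23]{CEFZ23}
Sam Cole, Micha{\l} Eckstein, Shmuel Friedland, and Karol \.Zyczkowski.
``On quantum optimal transport''.
\emph{Math. Phys. Anal. Geom.} \textbf{26}, 14 (2023).

\bibitem[DT21]{DT21}
Giacomo De Palma and Dario Trevisan.
``Quantum optimal transport with quantum channels''.
\emph{Ann. Henri Poincar\'e} \textbf{22}, 3199--3234 (2021).

\bibitem[Duv22]{Duv22}
Rocco Duvenhage.
``Quadratic Wasserstein metrics for von Neumann algebras via transport plans''.
\emph{J. Operator Theory} \textbf{88} (2022); arXiv:2012.03564.

\bibitem[Duv23]{Duv23}
Rocco Duvenhage.
``Wasserstein distance between noncommutative dynamical systems''.
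\emph{J. Math. Anal. Appl.} \textbf{527} (2023); arXiv:2112.12532.

\bibitem[Faw21]{Faw21}
Hamza Fawzi.
``The set of separable states has no finite semidefinite representation except in dimension $3\times2$''.
\emph{Commun. Math. Phys.} \textbf{386}, 1319--1335 (2021).

\bibitem[FEC\.Z22]{FECZ22}
Shmuel Friedland, Micha{\l} Eckstein, Sam Cole, and Karol \.Zyczkowski.
``Quantum Monge--Kantorovich problem and transport distance between density matrices''.
\emph{Phys. Rev. Lett.} \textbf{129}, 110402 (2022).

\bibitem[FP22]{FP22}
James Fullwood and Arthur J. Parzygnat.
``On quantum states over time''.
\emph{Proc. R. Soc. A} \textbf{478}, 20220104 (2022).

\bibitem[GJY26]{GJY26}
Minbo Gao, Zhengfeng Ji, and Tianshi Yu.
``No-go theorems for quantum transport metrics from fixed cost operators''.
\emph{arXiv:2607.28358} (2026).

\bibitem[GKS76]{GKS76}
Vittorio Gorini, Andrzej Kossakowski, and E. C. G. Sudarshan.
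``Completely positive dynamical semigroups of $N$-level systems''.
\emph{J. Math. Phys.} \textbf{17}, 821--825 (1976).

\bibitem[GN11]{GN11}
Jo\~ao Gouveia and Tim Netzer.
``Positive polynomials and projections of spectrahedra''.
\emph{SIAM J. Optim.} \textbf{21}, 960--976 (2011).

\bibitem[Gur03]{Gur03}
Leonid Gurvits.
``Classical deterministic complexity of Edmonds' problem and quantum entanglement''.
In \emph{Proc. STOC '03}, pages 10--19, 2003.

\bibitem[Hoo26a]{Hoo26a}
Matt Hoogsteder-Riera.
``Membership in the cone of quantum states over time is NP-hard''.
\emph{arXiv:2610.34972} (2026).

\bibitem[Hoo26b]{Hoo26b}
Matt Hoogsteder-Riera.
``The cone of states over time: exact tests and convergent two-sided hierarchies''.
\emph{arXiv:2611.18001} (2026).

\bibitem[HCW26]{HCW26}
Matt Hoogsteder-Riera, John Calsamiglia, and Andreas Winter.
``Approach to optimal quantum transport via states over time''.
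\emph{Quantum} \textbf{10}, 2236 (2026); arXiv:2504.04856.

\bibitem[Jia26]{Jia26}
Zhian Jia.
``Quantum Monge--Kantorovich optimal transport in spacetime through spatiotemporal Kirkwood--Dirac distributions and spatiotemporal states''.
\emph{arXiv:2611.23462} (2026).

\bibitem[LS13]{LS13}
Matthew S. Leifer and Robert W. Spekkens.
``Towards a formulation of quantum theory as a causally neutral theory of Bayesian inference''.
\emph{Phys. Rev. A} \textbf{88}, 052130 (2013).

\bibitem[LN24]{LN24}
Seok Hyung Lie and Nelly H. Y. Ng.
``Quantum state over time is unique''.
\emph{Phys. Rev. Research} \textbf{6}, 033144 (2024).

\bibitem[Lin76]{Lin76}
G\"oran Lindblad.
``On the generators of quantum dynamical semigroups''.
\emph{Commun. Math. Phys.} \textbf{48}, 119--130 (1976).

\bibitem[MS65]{MS65}
Theodore S. Motzkin and Ernst G. Straus.
``Maxima for graphs and a new proof of a theorem of Tur\'an''.
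\emph{Canad. J. Math.} \textbf{17}, 533--540 (1965).

\bibitem[Oza03]{Oza03}
Masanao Ozawa.
``Universally valid reformulation of the Heisenberg uncertainty principle on noise and disturbance in measurement''.
\emph{Phys. Rev. A} \textbf{67}, 042105 (2003).

\bibitem[Sch38]{Sch38}
Isaac J. Schoenberg.
``Metric spaces and positive definite functions''.
\emph{Trans. Amer. Math. Soc.} \textbf{44}, 522--536 (1938).

\bibitem[Vil09]{Vil09}
C\'edric Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\end{thebibliography}
\end{document}
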